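# Secure State Estimation Faster than Subset Search for Almost Every Output Matrix and Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for secure state estimation typically search over subsets of sensors. Consider a linear system with $p$ scalar sensors, at most $\bar s$ of them attacked, whose eigenvalues have geometric multiplicity at most $g$. In the worst case, a search based on consistency tests needs on the order of $\Pi=\binom{g+2\bar s}{\bar s}/\binom{2\bar s}{\bar s}$ tests. This number can grow like $2^g$ or $(5/4)^p$. We give a randomized algorithm with a strictly smaller exponent. It is complete and optimal for every $2\bar s$-sparse observable system, under the attack threshold of Luo, Pajic and Zavlanos. For every state matrix and almost every output matrix, it uses $\Pi^{1-c}$ exact arithmetic operations in expectation, up to a polynomial factor. The constant $c>0$ is absolute but very small. The bound holds for every attack on at most $\bar s$ sensors, provided that the noise is zero or is smaller than the attack signals by a system-dependent factor. If also $p\ge g+100\bar s$ and $\bar s$ is fixed, the bound can be replaced by $g^{0.9\bar s}$. The algorithm tests many attack assignments at once, using vanishing polynomials and fast matrix multiplication.

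## 1 Introduction

A controller in a cyber-physical system acts on measurements that an adversary may have altered. Secure state estimation asks for the state and for the identities of the compromised sensors. Recovery from $\bar s$ attacked sensors is possible exactly when the system stays observable after any $2\bar s$ sensors are deleted (Fawzi et al., 2014). The main obstacle is the cost of the search; see Ballotta et al. (2026) for a recent survey.

Our starting point is the graph search of Luo, Pajic and Zavlanos (2019). They prove that it is complete and optimal, meaning that it returns exactly the attacked sensors, when each attack exceeds an explicit multiple of the noise bound. Without noise and with $\bar s$ attacks, their iteration bound simplifies to

$$N_{\rm upper}=(p-\bar s)\Big[\tbinom{p-\bar s}{\bar s}-1\Big]+p .$$

For the worst $\bar s$, this grows like $1.618^p$.

A stronger benchmark is classical. Suppose that any $k$ of $k+2\sigma$ linear equations determine the unknown, and that $\sigma$ equations are corrupted. Information-set decoding (Prange, 1962), or RANSAC (Fischler and Bolles, 1981), samples $k$ equations until all are correct. The expected number of samples is

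$$\Pi(k,\sigma)=\frac{\binom{k+2\sigma}{\sigma}}{\binom{2\sigma}{\sigma}}=\prod_{i=1}^{k}\frac{2\sigma+i}{\sigma+i}=\prod_{i=1}^{\sigma}\Big(1+\frac{k}{\sigma+i}\Big). \tag{1}$$

For a generic output matrix, a spectral decomposition reduces secure state estimation to such problems with $k\le g$, where $g$ is the largest geometric multiplicity of an eigenvalue. The resulting bound $\Pi(g,\bar s)$ is, up to polynomial factors, the best we know of at the largest tolerable $\bar s$. Consistency tests alone cannot improve on it (Section 5).

We keep the guarantee of Luo et al. and lower the exponent of this benchmark. For every state matrix and almost every output matrix, the expected number of arithmetic operations is $\Pi(g,\bar s)^{1-c}$ times a polynomial, where $c>0$ is a very small absolute constant. The base therefore falls below $2$ as a function of $g$, and below $5/4$ as a function of $p$. The attack may depend arbitrarily on the system. The bound covers the noiseless case, and also noise that is sufficiently small relative to the attacks.

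The closest work in estimation is that of Mao et al. (2022). They prove NP-hardness in general and use a spectral decomposition to obtain polynomial time when $g=1$ or under eigenvalue observability. Other methods shorten the search through conflict certificates (Shoukry et al., 2017), set covers (Lu and Yang, 2019), or equivalent sensors (An and Yang, 2022). In coding theory, collision methods (Stern, 1989; Dumer, 1991) improve Prange's exponent over a fixed finite field. They enumerate error values, and their advantage disappears as the field grows (Canto Torres, 2017). Over the reals, Price et al. (2022) meet in the middle on a grid. They reach additive error $\varepsilon$ in time roughly $(p\|y\|/\varepsilon)^{\bar s/2}$, so the cost of exact identification depends on conditioning. Cardinal and Ooms (2019) approximate sparse regression in fixed dimension with exponent $\bar s-1$. For general noisy sparse regression, Gupte and Vaikuntanathan (2021) give conditional lower bounds that match brute force.

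We borrow the splitting of a sample into two blocks from Stern and Dumer. Describing a union of subspaces by vanishing polynomials is familiar from Vidal et al. (2005). Batch evaluation by matrix multiplication follows Nüsken and Ziegler (2004) and Abboud et al. (2015). The new ingredient is a collision test that does not enumerate attack values. We prove it exact using a theorem of Eakin and Sathaye (1976).

Section 2 states the problem and Section 3 describes the algorithm. Section 4 gives the guarantees, Section 5 discusses their scope, and Section 6 concludes. The detailed proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Linear Dynamical Systems under Attack

Consider

$$x(t+1)=Ax(t)+v(t),\qquad y(t)=Cx(t)+e(t)+w(t),$$

with $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times n}$, observed at $t=0,\dots,n-1$. Stacking the samples of sensor $i$ gives

$$Y_i=\mathcal O_ix_0+e_i+w_i ,$$

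where $\mathcal O_i$ has rows $C_iA^t$ and $w_i$ includes the effect of process noise. A subscript $\mathcal I$ denotes stacking over a set of sensors, and $\mathcal O$ is the full stack. We assume $\|w_i\|\le\bar w_i$, and put $\bar w_{\mathcal I}^2=\sum_{i\in\mathcal I}\bar w_i^2$ and $\bar w^2=\sum_{i=1}^p\bar w_i^2$.

The attacked set $\Gamma_0=\{i:e_i\ne0\}$ has at most $\bar s$ elements, where $\bar s\ge1$ is known. The system is *$2\bar s$-sparse observable* if $\mathcal O_{\mathcal I}$ is injective whenever $|\mathcal I|\ge p-2\bar s$. With

$$g=\max_{\lambda\in\mathbb C}\dim\ker(A-\lambda I),$$

this property forces $p\ge g+2\bar s$.

We count exact arithmetic operations, comparisons, and draws of random integers. The eigenvalues of $A$ are given. The notation $O^*$ hides a polynomial in $n$ and $p$ that does not depend on the system.

### 2.2 Secure State Estimation

Fix a tolerance $\epsilon\ge0$. A set $\Gamma$ of sensors, with complement $\mathcal I$, is *feasible* if

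$$|\Gamma|\le\bar s\qquad\text{and}\qquad\min_x\|Y_{\mathcal I}-\mathcal O_{\mathcal I}x\|\le\bar w_{\mathcal I}+\sqrt\epsilon .$$

**Problem 1.** Find a feasible set of minimum size, and the least-squares state estimate from its complement.

Let $\Delta$ be the maximum of $\|\mathcal O_\Lambda x\|^2/\|\mathcal O_{\mathcal I}x\|^2$ over $x\ne0$ and $\Lambda\subset\mathcal I$ with $|\Lambda|\le\bar s$ and $|\mathcal I|\ge p-\bar s$. This is the constant $\Delta_s$ of Luo et al. It is less than one for a $2\bar s$-sparse observable system. Their attack condition is

$$\|e_i\|>\frac{2\bar w+\sqrt\epsilon}{\sqrt{1-\Delta}}\qquad\text{for all }i\in\Gamma_0. \tag{2}$$

**Proposition 1** (Shoukry et al., 2017; Luo et al., 2019). *Assume $2\bar s$-sparse observability and (2). A set $\Gamma$ with $|\Gamma|\le\bar s$ is feasible if and only if $\Gamma\supseteq\Gamma_0$.*

*Proof.* If $\Gamma\supseteq\Gamma_0$, take $x=x_0$. Otherwise $e_{\mathcal I}\ne0$. Every unit vector $u$ in the range of $\mathcal O_{\mathcal I}$ satisfies $|u^\top e_{\mathcal I}|\le\sqrt\Delta\,\|e_{\mathcal I}\|$. So the distance from $e_{\mathcal I}$ to that range is at least $\sqrt{1-\Delta}\,\|e_{\mathcal I}\|>2\bar w+\sqrt\epsilon$. Noise changes the distance by at most $\bar w$. ∎

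## 3 Algebraic Search-based Secure State Estimation

The outer search has two branches. The descent branch removes one suspected sensor at a time. The sampling branch is the classical method, and it ensures termination on every system. The *residual* of sensor $i$ at $\hat x$ is $\|Y_i-\mathcal O_i\hat x\|$.

**Algorithm 1 (Search).** Interleave the following branches, one operation at a time.

- *Descent.* Set $\Gamma=\emptyset$. While $|\Gamma|<\bar s$ and $\Gamma$ is not feasible, compute $\hat x=\texttt{Estimate}(\Gamma^c,\bar s-|\Gamma|)$ and add to $\Gamma$ a sensor of $\Gamma^c$ with largest residual. If the final set is not feasible, start again.
- *Sampling.* Draw a uniformly random set $J$ of $p-2\bar s$ sensors. Let $\Gamma$ consist of $\bar s$ sensors with largest residuals at $\mathcal O_J^+Y_J$. If $\Gamma$ is not feasible, start again.

When either branch finds a feasible $\Gamma$, return $\hat\Gamma=\{i\in\Gamma:\Gamma\setminus\{i\}\text{ is not feasible}\}$ and the least-squares estimate from $\hat\Gamma^c$.

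The routine `Estimate` is a triangular version of the decomposition of Mao et al. List the eigenvalues $\lambda_1,\dots,\lambda_n$ with algebraic multiplicity. Let the columns of $V_j$ be a basis of $\ker(A-\lambda_jI)$, chosen real if $\lambda_j$ is real. Put

$$\pi_j(\zeta)=\prod_{i\le j}(\zeta-\lambda_i)=\sum_t\pi_{j,t}\zeta^t,\qquad \xi_j=\pi_j(A)x_0,$$

and $\eta_j=\sum_t\pi_{j,t}\,y(t)$ for $j<n$. Then $\xi_0=x_0$, and $\xi_n=0$ by the Cayley–Hamilton theorem. Since $(A-\lambda_jI)\xi_{j-1}=\xi_j$, there is a unique $\theta_j$ with

$$\xi_{j-1}=(A-\lambda_jI)^+\xi_j+V_j\theta_j. \tag{3}$$

Without noise, $\eta_{j-1}-C\xi_{j-1}$ is supported on $\Gamma_0$. Once $\xi_j$ is known, finding $\theta_j$ is thus a static problem with at most $g$ unknowns.

**Algorithm 2 ($\texttt{Estimate}(\mathcal I,\sigma)$).** Use only the sensors in $\mathcal I$. Set $\hat\xi_n=0$. For $j=n,\dots,1$, set

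$$a=(A-\lambda_jI)^+\hat\xi_j,\qquad \hat\xi_{j-1}=a+V_j\,\texttt{Decode}(CV_j,\ \eta_{j-1}-Ca,\ \sigma).$$

Return $\operatorname{Re}\hat\xi_0$.

The routine $\texttt{Decode}(G,y,\sigma)$ seeks $\theta_0\in\mathbb C^k$ from $y=G\theta_0+e$, where $e$ has at most $\sigma$ nonzero entries. It keeps the first $m$ rows, with $m$ specified below, and runs independent trials.

A trial samples two blocks of rows, hoping that they contain at most $d_1$ and $d_2$ errors. It enumerates the possible supports in the first block. For each of them, one determinant replaces the whole search over the second block.

The other parameters of a trial are an even integer $\ell$, block sizes with $n_1+n_2=k+\ell$, and a degree $D=L\ell$. A *form* is a homogeneous polynomial. Write

$$\beta(j)=\tbinom{D+j}{j},\quad N_i=\tbinom{n_i}{d_i},\quad B=\beta(d_1),\quad Q=\beta(\ell/2).$$

The grid $\mathcal G_j=\{u\in\mathbb Z_{\ge0}^j:\sum_i u_i\le D\}$ has $\beta(j)$ points. Polynomials of degree at most $D$ interpolate arbitrary values on it uniquely.

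**Algorithm 3 (Trial).**

1. Draw disjoint row sets $R_1,R_2$ of sizes $n_1,n_2$ uniformly, and put $R=R_1\cup R_2$.
2. Compute an $\ell\times|R|$ matrix $H$ of rank $\ell$ with $HG_R=0$, and set $z=Hy_R$. Write $H_S$ for the columns indexed by $S$.
3. Compute a basis of the space $\mathcal P$ of degree-$D$ forms on $\mathbb C^\ell$ that vanish on $\operatorname{range}H_{S_2}$ for every $d_2$-subset $S_2$ of $R_2$.
4. Draw $f_1,\dots,f_B\in\mathcal P$, with coordinates independent and uniform in $\{1,\dots,2N_1B\}$.
5. For every $d_1$-subset $S_1$ of $R_1$, compute
$$\delta(S_1)=\det\big[f_a(z+H_{S_1}u)\big]_{1\le a\le B,\ u\in\mathcal G_{d_1}}.$$
6. Select one $S_1$ minimizing $|\delta(S_1)|$. For every $d_2$-subset $S_2$ of $R_2$, output as a candidate the least-squares solution from the rows $R\setminus(S_1\cup S_2)$.

We use $\omega=2.38$ as an exponent for matrix multiplication (Coppersmith and Winograd, 1990). The work of a trial and the probability of a favorable sample are measured by

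$$W=N_1B^2Q^{\omega-1}+BQ^\omega+\beta(\ell)^\omega,\qquad P=N_1N_2\binom{m-k-\ell}{\sigma-d_1-d_2}\Big/\binom m\sigma. \tag{4}$$

Let $M=2^{12800}$. Among the applicable choices below, `Decode` takes the one with smallest $W/P$.

- **Choice 0** always applies. Set $m=k+2\sigma$ and replace Algorithm 3 by least squares on $k$ random rows. Here $W=1$ and $P=1/\Pi(k,\sigma)$.
- **Choice 1** applies if $d=\lfloor\min\{\sigma/80,\,k/M\}\rfloor\ge1$. Set
$$m=k+2\sigma,\quad d_1=d_2=d,\quad \ell=40d,\quad L=\lfloor(k/d)^{1/100}\rfloor,\quad n_2=L^{35}d.$$
- **Choice 2** applies if $\sigma\ge3$, $k\ge2\sigma$, and $k+100\sigma$ rows are available. Set $\ell=100\sigma$, $m=k+\ell$, and
$$d_2=\lfloor0.37\sigma\rfloor,\quad d_1=\sigma-d_2,\quad L=\lceil7m^{0.37/98}\rceil,\quad n_2=\lfloor m/2\rfloor.$$

`Decode` runs $\lceil(2/P)\ln(2n\bar s)\rceil$ trials. It returns a candidate $\theta$ that minimizes the $(\sigma+1)$-th largest modulus among the $m$ entries of $y-G\theta$.

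## 4 Completeness, Optimality, and Complexity

### 4.1 Completeness and Optimality

The first theorem shows that the guarantee of Luo et al. is retained. It needs no genericity and rests on the classical sampling branch.

**Theorem 1.** *Assume $2\bar s$-sparse observability, $|\Gamma_0|\le\bar s$, and (2). Then Algorithm 1 halts with probability one, and its output always satisfies $\hat\Gamma=\Gamma_0$. Its expected cost is $O^*(\Pi(p-2\bar s,\bar s))$, and $\Pi(p-2\bar s,\bar s)\le\binom{p-\bar s}{\bar s}$.*

*Proof.* Proposition 1 certifies the output, and any attack-free sample produces a feasible set. The details are in Appendix A. ∎

### 4.2 Complexity Analysis

The next theorem is the main result.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $A$, $\bar s\ge1$ and $p\ge g+2\bar s$. For Lebesgue-almost every $C\in\mathbb R^{p\times n}$, the system is $2\bar s$-sparse observable and there is a finite $\kappa=\kappa(A,C,\bar s)$ such that the following holds.*

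*Take any initial state, any noise within the bounds, and any attack with $|\Gamma_0|\le\bar s$ that satisfies (2) and*

$$\|e_i\|\ge\kappa\bar w\qquad\text{for all }i\in\Gamma_0. \tag{5}$$

*Then Algorithm 1 returns $\Gamma_0$, and its expected cost is*

1. *$O^*\big(\Pi(g,\bar s)^{1-c}\big)$;*
2. *$K(\bar s)\,O^*\big(g^{0.9\bar s}\big)$ if $p\ge g+100\bar s$, where $K$ depends only on $\bar s$.*

*If $\bar w=\epsilon=0$, conditions (2) and (5) hold for every attack.*

*Proof.* For almost every $C$, the determinants in a successful trial vanish exactly at the sets $S_1$ that cover the errors in $R_1$. Evaluated together, they cost much less than the $N_1N_2$ tests they replace. A compactness argument extends the result to small noise. Appendix B gives the full proof, with $c=1/M$. ∎

**Remark 1.** By (1), $\Pi(g,\bar s)\le2^g$. Also $\Pi(g,\bar s)\le(2\bar s+1)(5/4)^p$, because $\binom p{\bar s}4^{-\bar s}\le(5/4)^p$ and $\binom{2\bar s}{\bar s}\ge4^{\bar s}/(2\bar s+1)$. Under the hypotheses of Theorem 2, the cost is therefore

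$$O^*\Big(\min\big\{2^{(1-c)g},\ (5/4)^{(1-c)p}\big\}\Big).$$

For fixed $\bar s$ and $p=g+100\bar s$, sampling $g$ of the $p$ sensors needs $\Theta(g^{\bar s})$ samples. Part 2 lowers the exponent to $0.9\bar s$, apart from the fixed polynomial factor.

## 5 Discussion

A standard counting argument explains why $\Pi$ is a barrier. Take $A=I$, $p=g+2\bar s$, a generic $C$, and no noise. Add independent constant Gaussian biases to a uniformly random set of $\bar s$ sensors. Any $g$ sensors are consistent. A larger set is almost surely consistent only if it is attack-free, which has probability at most $1/\Pi(g,\bar s)$. A search that sees only the outcomes of consistency tests learns nothing but failures until it meets such a set. It therefore needs $\Omega(\Pi(g,\bar s))$ tests to succeed with constant probability. Algorithm 3 escapes this bound because it computes with the value of $z$.

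Theorem 2 has the following limits.

- It is asymptotic. The constant $c$ is extremely small, memory can be exponential, and we report no experiments.
- It counts exact operations and gives no bit-complexity bound.
- The constant $\kappa$ is not explicit and may far exceed the factor in (2).
- A structured $C$, such as a sparse one, may lie in the exceptional null set.

When $C$ is exceptional or (5) fails, we prove only Theorem 1. The gain matters when $g$ is large, as in static estimation or in networks of identical subsystems.

## 6 Conclusion

We have given a complete and optimal estimator whose expected arithmetic cost has a smaller exponent than subset search, for almost every output matrix and sufficiently small noise. We leave open whether the same saving is possible for every sparse observable system, or under condition (2) alone.

## Appendix A. Proof of Theorem 1

By Proposition 1, a feasible $\Gamma$ contains $\Gamma_0$, and $\Gamma\setminus\{i\}$ is infeasible exactly when $i\in\Gamma_0$. So every output is correct.

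Suppose that the sample $J$ is attack-free. The estimation error is $h=\mathcal O_J^+w_J$, and $\|\mathcal O_Jh\|\le\|w_J\|$. For $i\notin J$, choose a set $\Lambda\ni i$ of $\bar s$ sensors disjoint from $J$. The definition of $\Delta$, applied to $\mathcal I=J\cup\Lambda$, gives

$$\|\mathcal O_ih\|^2\le\frac{\Delta}{1-\Delta}\|w_J\|^2.$$

By the Cauchy–Schwarz inequality,

$$\|w_i-\mathcal O_ih\|\le\|w_i\|+\sqrt{\tfrac{\Delta}{1-\Delta}}\,\|w_J\|\le\frac{\bar w}{\sqrt{1-\Delta}}.$$

The final bound also holds for $i\in J$, since $w_J-\mathcal O_Jh$ is an orthogonal projection of $w_J$. Hence attack-free sensors have residual at most $\bar w/\sqrt{1-\Delta}$. By (2), attacked sensors have strictly larger residual. The selected set thus contains $\Gamma_0$ and is feasible.

A sample is attack-free with probability at least $1/\Pi(p-2\bar s,\bar s)$, which gives termination and the expected cost. The last claim follows from (1) and $(2\bar s+i)/(\bar s+i)\le(\bar s+i)/i$. ∎

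## Appendix B. Proof of Theorem 2

### B.1 The parameters

Put $r=\ell-2d_1-d_2$ and $c=1/M$. In Choices 1 and 2 we have $r\ge1$, $d_2\le n_2$, and $2d_1\le\min\{k,n_1\}$.

**Lemma 1.** *Choices 1 and 2 satisfy*

$$N_2\,\beta(d_2)<\beta(r). \tag{6}$$

*The choice used by* `Decode` *has $W/P\le3(1+k)\Pi(k,\sigma)^{1-c}$. If $k+100\sigma$ rows are available, it also has $W/P=O_\sigma(k^{0.9\sigma+2})$.*

*Proof.* We use $(a/b)^b\le\binom ab\le(3a/b)^b$. Since $D=L\ell$ and $(6\ell/j)^j$ increases for $1\le j\le\ell$,

$$L^j\le\beta(j)\le6^\ell L^j\qquad(1\le j\le\ell). \tag{7}$$

*Choice 1.* Here $L\ge2^{128}$, so $3^d6^\ell<L^d$. Also $L^{35d}\le N_2\le3^dL^{35d}$ and $r=37d$. Therefore $N_2\beta(d)<L^{37d}\le\beta(r)$, which is (6).

Since $k\ge L^{100}d$, we have $n_1\ge L^{99}d$ and $N_1\ge L^{99d}$. By (7),

$$B\le L^{2d},\qquad Q\le L^{21d},\qquad\beta(\ell)\le L^{41d}.$$

The first term of $W$ is thus at most $N_1L^{33d}$, and each of the other two is at most $N_1$. So $W\le3N_1L^{33d}$.

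Write $(a)_j$ for the falling factorial. Since $\ell\le\sigma/2$,

$$\frac{\binom{2\sigma-\ell}{\sigma-2d}}{\binom{2\sigma}{\sigma}}=\frac{(\sigma)_{2d}\,(\sigma)_{\ell-2d}}{(2\sigma)_\ell}\ge4^{-\ell}\ge L^{-d}.$$

With $\Pi=\Pi(k,\sigma)$, it follows that $P\ge N_1L^{34d}/\Pi$, and so

$$W/P\le3\,\Pi\,L^{-d}.$$

It remains to check that $L^d\ge\Pi^c$.

- If $k/M\le\sigma/80$, then $d\ge k/(2M)$. Hence $L^d\ge2^{64k/M}\ge\Pi^c$, because $\Pi\le2^k$.
- Otherwise $d\ge\sigma/160$ and $k/d\ge80k/\sigma\ge1+k/\sigma$. Since $L\ge(k/d)^{1/200}$, equation (1) gives $L^d\ge(1+k/\sigma)^{\sigma/32000}\ge\Pi^c$.

If Choice 1 does not apply, then $\sigma<80$ or $k<M$. So $\Pi\le\max\{(1+k)^{80},2^M\}$ and $\Pi^c\le1+k$. Choice 0 then gives the claimed bound.

*Choice 2.* Here $r-d_2=98\sigma$. Since $7^{98}>6^{100}$,

$$6^\ell N_2\le6^{100\sigma}m^{0.37\sigma}<L^{98\sigma}.$$

Together with (7), this gives (6). Both blocks have at least $m/3$ rows, so $P\ge(3\sigma)^{-\sigma}$.

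Put $\gamma=0.37/98$. Up to factors depending only on $\sigma$, the three terms of $W$ are bounded by $m$ raised to the powers

$$0.63\sigma+1+71\gamma\sigma,\qquad120\gamma\sigma,\qquad238\gamma\sigma.$$

Each is at most $0.9\sigma+1$, and $m=O_\sigma(k)$.

Finally, suppose that enough rows are available but Choice 2 does not apply. Then $\sigma\le2$ or $k<2\sigma$, and Choice 0 has $W/P\le\max\{(1+k)^2,4^\sigma\}$. ∎

### B.2 Almost every matrix is regular

Call $G\in\mathbb C^{p\times k}$ *regular* if any $k$ of its rows are independent and the following property holds. It is required for the parameters of Choices 1 and 2, for all $\sigma\le\bar s$, and for all blocks $R_1,R_2$.

> **(R)** Let $U\subseteq R_1$ have size $2d_1$, and let $S_2\subseteq R_2$ have size $d_2$. For every degree-$D$ form $\varphi$ on $\mathbb C^U$, there is $f\in\mathcal P$ with $f(H_Uv+H_{S_2}v')=\varphi(v)$ for all $v,v'$.

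This property involves neither the measurements nor the attack. When $G_R$ has rank $k$, it does not depend on the choice of $H$, which is unique up to an invertible left factor.

We use the theorem of Eakin and Sathaye (1976) in the form given by Caviglia (2005, Theorem 2.1).

> Let $\mathcal R$ be a finitely generated standard graded algebra over an infinite field, and let $D,r$ be positive integers. If $\dim\mathcal R_D<\binom{D+r}{r}$, then there are linear forms $h_1,\dots,h_r$ with $(\mathcal R/(h_1,\dots,h_r))_D=0$.

**Lemma 2.** *For $\mathbb F=\mathbb R$ or $\mathbb C$, almost every $G\in\mathbb F^{p\times k}$ is regular.*

*Proof.* Almost surely, any $k$ rows are independent. There are finitely many instances of (R), each a semialgebraic and hence measurable condition. So we fix one instance.

Choose $J$ with $U\subseteq J\subseteq R$ and $|J|=k$. We may take

$$H_{R\setminus J}=I,\qquad H_J=-G_{R\setminus J}G_J^{-1}.$$

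For fixed invertible $G_J$, the map $G_{R\setminus J}\mapsto H_J$ is a linear bijection. By Fubini's theorem, it suffices to fix the columns of $H$ outside $U$ and prove (R) for almost every $H_U\in\mathbb F^{\ell\times2d_1}$. Note that $\mathcal P$ does not depend on $H_U$.

Let $E=\mathbb C^\ell/\operatorname{range}H_{S_2}$, so $\dim E\ge\ell-d_2$. Let $X\subseteq E$ be the union of the images of the $N_2$ subspaces in step 3 of Algorithm 3. Let $\mathcal R$ be the homogeneous coordinate ring of $X$. Restriction to these subspaces is injective on $\mathcal R_D$, so (6) gives

$$\dim\mathcal R_D\le N_2\beta(d_2)<\beta(r).$$

The quoted theorem yields linear forms $h_1,\dots,h_r$ on $E$ such that every degree-$D$ form on $E$ equals $f+\sum_i h_iq_i$, where $f$ is a degree-$D$ form vanishing on $X$.

The common kernel of the $h_i$ has dimension at least $\ell-d_2-r=2d_1$. Choose a complex matrix $H_U$ that maps $\mathbb C^U$ injectively into this kernel. Every degree-$D$ form $\varphi$ on $\mathbb C^U$ then extends to $E$, so it is the restriction of a form $f$ vanishing on $X$.

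Thus the restriction map, from degree-$D$ forms vanishing on $X$ to degree-$D$ forms on $\mathbb C^U$, is onto for one value of $H_U$. Its matrix is polynomial in $H_U$, so some maximal minor is a nonzero polynomial. The zeros of that polynomial form a null set over $\mathbb R$ and over $\mathbb C$. Outside this set the map is onto. Pulling $f$ back from $E$ to $\mathbb C^\ell$ gives the element of $\mathcal P$ required by (R). ∎

### B.3 Correctness and cost of decoding

**Lemma 3.** *Let $G$ consist of rows of a regular matrix, and let $y=G\theta_0+e$, where $e$ has at most $\sigma$ nonzero entries. With probability at least $1-1/(2n\bar s)$,* `Decode` *returns $\theta_0$ however ties are broken.*

*Proof.* We first show that a trial lists $\theta_0$, for every way of breaking ties, with probability at least $P/2$. This is immediate for Choice 0.

For the other choices, enlarge the support of $e$ among the $m$ retained rows to a set of size $\sigma$. With probability $P$, this set meets $R_1$ in $d_1$ rows and $R_2$ in $d_2$ rows. Condition on such blocks, and put $F_i=R_i\cap\operatorname{supp}e$. Then

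$$z=H_{F_1}e_{F_1}+H_{F_2}e_{F_2}.$$

*Suppose $S_1\supseteq F_1$.* At $u=-e_{S_1}$, the point $z+H_{S_1}u$ equals $H_{F_2}e_{F_2}$, where all of $\mathcal P$ vanishes. The $B$ polynomials $u\mapsto f_a(z+H_{S_1}u)$ therefore have a common zero. They cannot span the $B$-dimensional space of polynomials of degree at most $D$. Hence $\delta(S_1)=0$.

*Suppose there is $i\in F_1\setminus S_1$.* Choose $U\supseteq F_1\cup S_1$ and $S_2\supseteq F_2$ as in (R). Regard $u$ as a vector in $\mathbb C^U$ supported on $S_1$. Then

$$z+H_{S_1}u=H_U(e_U+u)+H_{S_2}e_{S_2}.$$

The linear map $(\alpha,u)\mapsto\alpha e_U+u$ is injective, because its $i$-th coordinate is $\alpha e_i$. Let $\psi(u)$ be any polynomial of degree at most $D$. Compose its homogenization $\alpha^D\psi(u/\alpha)$ with a left inverse of this map. The result is a degree-$D$ form $\varphi$ with $\varphi(e_U+u)=\psi(u)$. By (R), some $f\in\mathcal P$ satisfies $f(z+H_{S_1}u)=\psi(u)$.

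Consequently $\delta(S_1)$ is a nonzero polynomial of degree $B$ in the random coordinates of step 4. By the Schwartz–Zippel lemma, it vanishes with probability at most $1/(2N_1)$.

A union bound shows that, with conditional probability at least $1/2$, the minimizers in step 6 are exactly the sets containing $F_1$. Take any of them and any $S_2\supseteq F_2$. The remaining rows are error-free and number at least $k$, so the candidate is $\theta_0$.

The probability that all trials fail is therefore at most $1/(2n\bar s)$. If $\theta_0$ is listed, the minimum in the final selection is zero. Any minimizer $\theta$ then makes $G(\theta-\theta_0)$ vanish on at least $m-2\sigma\ge k$ rows, so $\theta=\theta_0$. ∎

**Lemma 4.** *On every input,* `Decode` *costs $O^*(W/P)$.*

*Proof.* It suffices to bound the cost of Algorithm 3 by $O^*(W)$.

A degree-$D$ form vanishes on $\operatorname{range}H_{S_2}$ exactly when it vanishes on $H_{S_2}\mathcal G_{d_2}$. By (6), step 3 is thus a linear system with at most $\beta(\ell)$ equations and unknowns. A basis of its solutions costs $O^*(\beta(\ell)^\omega)$ (Ibarra et al., 1982). Step 4 is one matrix product of at most the same size.

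For step 5, split a point of $\mathbb C^\ell$ into halves $v',v''$. Let $\phi$ be the vector of the $Q$ monomials of degree at most $D$ in $\ell/2$ variables. Arranging the coefficients of $f_a$ in a $Q\times Q$ matrix $Z_a$ gives

$$f_a(v',v'')=\phi(v')^\top Z_a\,\phi(v'').$$

For a batch of $Q$ points, stack the rows $\phi(v')^\top$ and multiply by $Z_a$. Then multiply each resulting row by the corresponding $\phi(v'')$. This costs $O^*(Q^\omega)$.

There are $B$ forms and $N_1B$ points, so the total is

$$O^*\big(B\lceil N_1B/Q\rceil Q^\omega\big)=O^*\big(N_1B^2Q^{\omega-1}+BQ^\omega\big).$$

The determinants cost $O(N_1B^3)$, which is covered because $B\le Q$. Finally, there are $N_2\le\beta(\ell)$ candidates, each computed and scored in polynomial time. ∎

### B.4 The dynamical system and noise

If $\lambda_j$ is real, the map $C\mapsto CV_j$ is onto the real matrices of that size. If $\lambda_j$ is not real, the columns of $[V_j,\overline{V_j}]$ are independent. Then $[\operatorname{Re}V_j,\operatorname{Im}V_j]$ has full column rank, and the map is onto the complex matrices of that size. By Lemma 2, for almost every $C$ all the matrices $CV_j$ are regular.

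Fix such a $C$. Any $g$ rows of $CV_j$ have full column rank, and $p-2\bar s\ge g$. By the Hautus test, the system is $2\bar s$-sparse observable.

Consider a call with $\mathcal I=\Gamma^c$ and $\sigma=\bar s-|\Gamma|$. It has at least $g+2\sigma$ rows available, and at least $g+100\sigma$ in part 2. By (1), $\Pi$ is increasing in both arguments. Lemmas 1 and 4 therefore show that one descent obeys the bounds of Theorem 2 on every input. It remains to prove that a descent succeeds with probability at least $1/2$.

**Lemma 5.** *Fix such a call and $\rho>0$. There is $\tau>0$ with the following property. Suppose that $e_{\mathcal I}$ has at most $\sigma$ nonzero blocks, that $\mu=\max_{i\in\mathcal I}\|e_i\|>0$, and that $\|w_{\mathcal I}\|\le\tau\mu$. Then $\|\hat x-x_0\|\le\rho\mu$ with probability at least $1-1/(2\bar s)$.*

*Proof.* The random choices in `Estimate` form a seed from a finite probability space that does not depend on the measurements. For a fixed seed, let $\mathcal X(Y)$ be the set of outputs over all ways of breaking ties. We need three facts.

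*(a) For $a>0$ and $x\in\mathbb R^n$, we have $\mathcal X(aY+\mathcal O_{\mathcal I}x)=a\mathcal X(Y)+x$.* In `Decode`, adding $G\theta$ to $y$ leaves $z$ unchanged and shifts every candidate by $\theta$. Next, $\delta(S_1)$ is a fixed constant times the determinant of the coefficient matrix of the forms $f_1,\dots,f_B$ restricted to $\alpha z+H_{S_1}u$. Scaling $y$ by $a$ multiplies the coefficient of each monomial $\alpha^ju^\nu$ by $a^j$. So all the determinants are scaled by a common factor, and the selections are unchanged. Induction along (3) gives the claim.

*(b) If $\mathcal X(Y)=\{0\}$, then for all $Y'$ near $Y$, every element of $\mathcal X(Y')$ has norm at most $\rho$.* A run makes finitely many selections, each from a finite index set that does not depend on $Y$. Once earlier selections are fixed, the quantities being minimized are continuous in $Y$. Hence the inputs for which a given list of selections can occur form a closed set. Near $Y$, only lists that can occur at $Y$ are therefore possible. For each such list, the output is a linear function of the input that vanishes at $Y$.

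*(c) If $Y$ has at most $\sigma$ nonzero blocks, then $\mathcal X(Y)=\{0\}$ with probability at least $1-1/(2\bar s)$.* This is a noiseless input with zero initial state. Apply Lemma 3 to the $n$ calls of `Decode` and take a union bound.

By (a), we may assume $x_0=0$ and $\mu=1$. The attacks with at most $\sigma$ nonzero blocks and $\mu=1$ form a compact set $\mathcal K$. By (b), (c) and the finiteness of the seed space, every point of $\mathcal K$ has an open neighborhood on which the conclusion holds. The union of these neighborhoods contains all points within some distance $\tau>0$ of $\mathcal K$. ∎

Take $\rho=1/(5\|\mathcal O\|)$. There are finitely many possible calls, so one $\tau\le1/5$ serves them all. Set $\kappa=1/\tau$.

Suppose that the descent has reached $\Gamma\subsetneq\Gamma_0$. This set is infeasible by Proposition 1, so the descent calls `Estimate`. By (5), $\|w_{\mathcal I}\|\le\bar w\le\tau\mu$. By Lemma 5, with probability at least $1-1/(2\bar s)$,

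$$\|w_i-\mathcal O_i(\hat x-x_0)\|\le2\mu/5\qquad\text{for all }i\in\mathcal I.$$

Attack-free sensors then have residual at most $2\mu/5$. The most strongly attacked sensor in $\mathcal I$ has residual at least $3\mu/5$. So the sensor added to $\Gamma$ belongs to $\Gamma_0$.

There are at most $\bar s$ steps, so a descent reaches $\Gamma_0$ with probability at least $1/2$. The expected number of descents is at most two, and interleaving with the sampling branch at most doubles the cost. The output is correct by Theorem 1. This proves Theorem 2. ∎
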